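# The sample complexity of off-policy reinforcement learning with rewards in a Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional reinforcement learning allows rewards in an infinite-dimensional space and objectives that are nonlinear in the return. This paper determines how much data such a problem requires. Consider a Markov decision process with $S$ states, effective horizon $H$, and rewards in the unit ball of an arbitrary separable Banach space. We prove that maximizing the expectation of a 1-Lipschitz utility of the return, to a small accuracy $\epsilon$, has minimax sample complexity
$$H^3\,\tau(\min\{S,H\})^2/\epsilon^2$$
per state-action pair, up to logarithmic factors. Here $\tau(k)$ is the equal-norm Rademacher type 2 constant of the space on at most $k$ vectors. Thus Hilbert-valued rewards are essentially no harder than ordinary scalar reinforcement learning. When $S\ge H$, rewards in $L^p$ with $1\le p\le2$ cost $H^{2+2/p}/\epsilon^2$, and no space costs more than $H^4/\epsilon^2$. The upper bound needs the data to cover only one near-optimal policy, and it makes no compactness assumption.

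## 1 Introduction

In many sequential decision problems the outcome of an action is a vector, a curve or an image, and the goal is a nonlinear function of the accumulated outcomes. Lee and Kosorok [1] proposed a framework for these problems in which rewards lie in a separable Banach space. They showed that the distributional Bellman operator remains a contraction, and that uniformly tight and integrable returns have finite-dimensional approximations. They then estimated return distributions from off-policy data and searched for the policy of highest utility. Their theory leaves open how many observations are needed, and whether that number stays bounded as the dimension grows.

For the expected value of a scalar return, the answer is known. With discount factor $\gamma$ and $H=(1-\gamma)^{-1}$, about $H^3/\epsilon^2$ observations per state-action pair are necessary and sufficient [2, 3], and coverage of one optimal policy is enough [4].

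Nonlinear utilities are handled by adding the accumulated reward to the state [5, 6]. For scalar rewards, Wu and Xu [7] obtained a total sample bound of order $SAH^7/\epsilon^2$ for Lipschitz utilities in a finite-horizon model with $A$ actions. Guarantees for static risk measures appear in [8, 9]. For vector rewards the objective is called the expected scalarized return [10], and it includes single-trial convex reinforcement learning [11]. The usual arguments cover the set of accumulated rewards, at a cost proportional to its dimension, or estimate the model in total variation. Neither gives a finite bound for general infinite-dimensional rewards.

We give matching upper and lower bounds, up to logarithms, for every reward space. The relevant quantity is the Rademacher type of the space. Type is familiar from estimating a vector mean, but it enters here for another reason. Evaluating the utility of one fixed policy costs about $H^3/\epsilon^2$ in every space, by Monte Carlo simulation, and our lower bound holds even when the rewards are known. The additional cost comes from control. A policy can steer its accumulated reward to many well-separated points, and the learner must choose among them.

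The closest work in technique is that of Wang [12], who learns optimal policies for all convex combinations of finitely many known scalar rewards. That paper chains optimal value functions over covers built by Maurey's empirical method [13], bounds the variance of their increments, and uses rare exits for its lower bound. We use these ideas too. In our problem, however, the object to be approximated is the running return, which is random and controlled, so the approximations must themselves form control problems. We construct them by thinning the rewards at random. Our lower bound rests on Elton's theorem in the form due to Mendelson and Vershynin [14].

Section 2 gives the setting. Section 3 states the main theorems and the algorithm, and Section 4 proves the theorems. Section 5 evaluates the bounds in specific spaces, and Section 6 discusses their limits.

## 2 Setting

Let $(\mathbb B,\|\cdot\|)$ be a nonzero separable real Banach space. The state and action spaces $\mathbb S$ and $\mathbb A$ are finite, with sizes $S$ and $A$. Taking action $a$ in state $s$ produces a reward and a next state $(r,s')\sim P(\cdot\mid s,a)$, where the joint law $P$ is unknown. The initial state $s_0$ is known, and $H=(1-\gamma)^{-1}\ge2$.

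A policy may be randomized and may depend on all past states, actions and rewards. Its return and value are
$$Z=\sum_{t\ge0}\gamma^tr_t,\qquad J(\pi)=E^\pi u(Z),\qquad J^*=\sup_\pi J(\pi).$$

**Assumption 1.** Rewards satisfy $\|r\|\le1$. The utility $u:\mathbb B\to\mathbb R$ is known and 1-Lipschitz.

**Assumption 2.** The data consist of $n(s,a)\ge0$ draws from $P(\cdot\mid s,a)$ for each pair $(s,a)$. The counts are fixed and all draws are independent.

Let $n^*(\epsilon)$ be the smallest $n$ with the following property. Given $n(s,a)=n$ for all pairs, some learner returns a policy $\hat\pi$ with $J^*-J(\hat\pi)\le\epsilon$ with probability at least $2/3$, for every $P$, $s_0$ and $u$.

With $\sigma_i$ independent uniform signs, define for integers $m\ge1$ and real $k\ge1$
$$w(m)=\sup_{\|x_i\|\le1}E\Big\|\sum_{i=1}^m\sigma_ix_i\Big\|,\qquad \tau(k)=\max_{m\le k}\frac{w(m)}{\sqrt m},\qquad \tau_*=\tau(S\wedge H).$$
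Then $1\le\tau(k)\le\sqrt k$. Splitting a sum into blocks gives $w(l)\le\lceil l/m\rceil w(m)$. Taking $m=\lfloor k\rfloor$, we obtain
$$\tau(k)\le\tau(k')\le3\sqrt{k'/k}\;\tau(k)\qquad(1\le k\le k').\tag{1}$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $\mathbb B$.

## 3 Method

This section states the sample complexity and then describes an algorithm that attains it.

### 3.1 Sample complexity of utility maximization

**Theorem 3.1.** For every $\mathbb B$, all $S\ge3$, $A\ge2$, $H\ge2$, and all $0<\epsilon\le c$,
$$\frac{c}{\log^5(2H)}\cdot\frac{H^3\tau_*^2}{\epsilon^2}\ \le\ n^*(\epsilon)\ \le\ C\log^{16}\Big(\frac{SAH}{\epsilon}\Big)\cdot\frac{H^3\tau_*^2}{\epsilon^2}.$$

Both inequalities are special cases of results for unequal counts. For $\epsilon,\delta\in(0,1]$, put
$$L=\log\frac{8SAH}{\epsilon\delta},\qquad T=\Big\lceil H\log\frac{4H}{\epsilon}\Big\rceil,\qquad \kappa(\pi)=\frac1T\,E^\pi\sum_{t<T}\frac1{n(s_t,a_t)\vee1}.$$
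Note that $H\le T\le2HL$. The quantity $\kappa(\pi)$ is small when the data cover the pairs that $\pi$ visits.

**Theorem 3.2.** With probability at least $1-\delta$, the output $\hat\pi$ of Algorithm 1 satisfies, for every policy $\pi$,
$$J^*-J(\hat\pi)\le2\big(J^*-J(\pi)\big)+4\epsilon+CL^{16}\,\frac{H^3\tau_*^2\,\kappa(\pi)}{\epsilon}.$$

**Theorem 3.3.** Under the conditions of Theorem 3.1, fix any counts. Suppose a learner is $\epsilon$-optimal with probability at least $2/3$ on every instance whose rewards are a known deterministic function of $(s,a)$. Then
$$\min_{s,a}n(s,a)\ge\frac{cH^3\tau_*^2}{\epsilon^2\log^5(2H)}.$$

The lower bound in Theorem 3.1 is Theorem 3.3. The upper bound follows from Theorem 3.2 with accuracy $\epsilon/7$, $\delta=1/3$ and $\kappa(\pi)=1/n$. The two theorems also show that the optimal total size of a fixed design is $SAH^3\tau_*^2/\epsilon^2$, up to logarithms. We prove Theorem 3.2 in Sections 4.1–4.4 and Theorem 3.3 in Section 4.5.

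**Remark 3.1.** Suppose $N$ state-action pairs are drawn independently from a behavior distribution $\mu$. Assumption 2 holds conditionally on the counts. By the Chernoff bound, with probability at least $1-\delta$,
$$\kappa(\pi)\le\frac{CL}N\sum_{s,a}\frac{d^\pi(s,a)}{\mu(s,a)},$$
where $d^\pi$ is the average occupancy of $\pi$ over the first $T$ steps. Theorem 3.2 therefore needs a bounded density ratio for only one near-optimal policy.

**Remark 3.2.** No comparable theorem holds for all functionals $\phi$ of the return distribution that are Lipschitz in the Wasserstein distance $W_1$. If $\dim\mathbb B=\infty$, let $\nu$ be uniform on $2M$ points of the unit ball at mutual distance at least 1, and take $\phi=-W_1(\cdot,\nu)$. One of two actions pays a draw from $\nu$, the other pays a uniform draw from an unknown random half of these points, and all later rewards vanish. Using the wrong action with probability $p$ loses at least $p/2$. Unless one action's sample contains a repetition, the data do not distinguish the actions. Hence, for fixed counts and $M\to\infty$, the loss is at least $1/4$ with probability at least $1/2-o(1)$ on some instance.

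### 3.2 Algorithm based on pessimistic backward induction

We may assume $u(0)=0$. Since $\|Z\|\le H$, we may also replace $u$ by $[u]$, where $[\,\cdot\,]$ denotes projection onto $[-H,H]$.

We work with histories $h=(s_0,a_0,r_0,\dots,s_t)$ of length $t\le T$ and write $z(h)=\sum_{l<t}\gamma^lr_l$. We add an action *quit*, which moves to a new absorbing state $\bot$ and pays zero. Put $U(h)=-H$ if $s_t=\bot$, and $U(h)=u(z(h))$ otherwise. On deployment, a policy acts arbitrarily after quitting or after time $T$.

Let $\ell_*=1+\lceil\log_2(HT/\epsilon)\rceil$. From the data of each pair, form disjoint batches $(\ell,i)$, for $1\le\ell\le\ell_*$ and $0\le i\le T$, of sizes
$$m_i(s,a)=\Big\lfloor\frac{n(s,a)}{\ell_*(i+1)(1+\log(T+1))}\Big\rfloor.$$
Call the pair *covered* if $m_T(s,a)\ge1$.

For a function $f$ of histories and a history $h$ ending in $s$, let $Pf(h,a)$ and $\operatorname{Var}f(h,a)$ be the mean and variance of $f(h,a,r,s')$ under $P(\cdot\mid s,a)$. Let $\hat P^{\ell,i}f(h,a)$ be its average over batch $(\ell,i)$ of $(s,a)$. Let $i(h,a)$ be one plus the number of earlier occurrences of $(s,a)$ in $h$. Finally, for a large absolute constant $C_0$, define the penalty
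$$b(s,a)=\frac{\lambda}{n(s,a)\vee1},\qquad\lambda=\frac{C_0L^{15}H^2\tau_*^2}{\epsilon}.$$

> **Algorithm 1.** Set $\hat V^0=U$. For $\ell=1,\dots,\ell_*$:
>
> 1. Set $\hat V^\ell=U$ on histories that have length $T$ or end in $\bot$.
> 2. For the other histories, in decreasing order of length, set
> $$M^\ell(h,a)=\Big[\hat P^{\ell,0}\hat V^{\ell-1}(h,a)+\hat P^{\ell,i(h,a)}\big(\hat V^\ell-\hat V^{\ell-1}\big)(h,a)\Big]$$
> if $(s,a)$ is covered, and $M^\ell(h,a)=0$ otherwise. Then set
> $$\hat V^\ell(h)=\max\Big\{-H,\ \max_{a\in\mathbb A}\big(M^\ell(h,a)-b(s,a)\big)\Big\}.$$
>
> Return the policy $\hat\pi$ that attains this maximum in round $\ell_*$, with $-H$ corresponding to *quit* and ties broken in a fixed order.

All these functions are continuous in the rewards, so $\hat\pi$ is measurable. The use of a reference function is the variance reduction of [3]. Pessimism is standard for off-policy data [4, 15], and terms proportional to $1/n$ were used as exploration bonuses in [16]. We index the batches by visit number so that each batch is independent of the function it averages, while a pair visited only a few times along a trajectory still uses large batches.

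## 4 Theory

### 4.1 Adaptive Thinning in a Banach Space

Maurey's method approximates a sum by keeping each term with probability $p$ and multiplying it by $1/p$. We need a version in which later terms may depend on which earlier terms were kept.

For $F\subset[-1,1]^K$, let $\operatorname{fat}(\alpha)$ be the largest size of a set $I$ of coordinates with the following property: there are levels $c_i$ such that, for every choice of signs, some $f\in F$ satisfies $\sigma_i(f_i-c_i)\ge\alpha$ for all $i\in I$. By the theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [17] (see [18, Theorem 12.8]), for $0<\alpha\le1$ the set $F$ has an $\alpha$-net $\mathcal N$ in the maximum norm with
$$\log|\mathcal N|\le C\big(1+\operatorname{fat}(\alpha/4)\big)\log^2(2K/\alpha).\tag{2}$$

**Lemma 4.1.** Let $x_1,\dots,x_K$ lie in the unit ball, with $K\le2SAT$. Let $1\le k\le T$ and $p=k/T$. Given a filtration $(\mathcal F_t)$, let $y_t\in\{x_1,\dots,x_K\}$ be $\mathcal F_t$-measurable. Let $\xi_t$ be Bernoulli$(p)$, $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. For an absolute constant $C_1\ge1$, with probability at least $1-T^{-4}$,
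$$\max_{t\le T}\Big\|\sum_{l<t}\Big(\frac{\xi_l}p-1\Big)\gamma^ly_l\Big\|\le\Delta(k):=C_1L^3\,\frac{T\tau(k)}{\sqrt k}.$$

*Proof.* By the Chernoff bound, $\sum_t\xi_t\le CkL$ outside an event of probability $T^{-4}/2$. In that case
$$\sum_{t<T}|\xi_t/p-1|\le CTL.\tag{3}$$
Put $\alpha_*=13\tau(k)/\sqrt k$. If $\alpha_*>1/2$, then (3) proves the lemma. Assume $\alpha_*\le1/2$.

Let $F$ be the dual unit ball restricted to $x_1,\dots,x_K$. Let $\alpha_*\le\alpha\le1$ and suppose $d=\operatorname{fat}(\alpha/4)\ge1$. Summing the shattering inequalities and averaging over the signs gives $w(d)\ge\alpha d/4$, so $\alpha/4\le\tau(d)/\sqrt d$. If $d>k$, then (1) bounds the right side by $3\tau(k)/\sqrt k<\alpha/4$, a contradiction. Thus $d\le k$, and hence $d\le16\tau(k)^2/\alpha^2$.

Let $I\le CL$ be the largest integer with $2^{-I}\ge\alpha_*$. By (2), for $1\le i\le I$ there are $2^{-i}$-nets $\mathcal N_i$ with $\log|\mathcal N_i|\le CL^24^i\tau(k)^2$. Put $\mathcal N_0=\{0\}$. Every $f\in F$ is a sum of links $f_i-f_{i-1}$, with $f_i\in\mathcal N_i$ and maximum norm at most $3\cdot2^{-i}$, plus a remainder of maximum norm at most $2\alpha_*$. By (3), the remainder contributes at most $C\alpha_*TL$.

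For a fixed link $g$ at level $i$, the sums $\sum_{l<t}(\xi_l/p-1)\gamma^lg(y_l)$ form a martingale. Its increments are bounded by $3\cdot2^{-i}/p$, and its predictable variance by $9\cdot4^{-i}T/p$. Apply Freedman's maximal inequality with exponent $x=CL^24^i\tau(k)^2$, and take a union bound over links and levels. Outside an event of probability $T^{-4}/2$, all these martingales are bounded by
$$C2^{-i}\Big(\sqrt{Tx/p}+x/p\Big)\le CL^2\,\frac{T\tau(k)}{\sqrt k},$$
where we used $2^i\le\sqrt k/\tau(k)$. Summing over $i$ and taking the supremum over $f$ completes the proof. ∎

### 4.2 Chaining of Optimal Value Functions

The next lemma is a form of the total variance argument of [2]; compare [12].

**Lemma 4.2.** Let $Y_0,\dots,Y_T$ be bounded and adapted, with drifts $D_t=E(Y_{t+1}\mid\mathcal F_t)-Y_t$. Then
$$E\sum_{t<T}\operatorname{Var}(Y_{t+1}\mid\mathcal F_t)\le EY_T^2+2E\sum_{t<T}|Y_t||D_t|.$$

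*Proof.* We have $E(Y_{t+1}^2\mid\mathcal F_t)=\operatorname{Var}(Y_{t+1}\mid\mathcal F_t)+(Y_t+D_t)^2$, and $(Y_t+D_t)^2\ge Y_t^2-2|Y_t||D_t|$. Take expectations and sum. ∎

Through Section 4.4, policies are allowed to quit. As in the trajectory tree method [19], we generate trajectories from a *tape*. This is an array of independent draws $o(t,s,a)\sim P(\cdot\mid s,a)$, $t<T$, independent of the data. At time $t$ the process reads $o(t,s_t,a_t)$. Given the tape, each of at most $(A+1)^T$ action sequences determines one *path*.

Let $\omega_0,\dots,\omega_{T-1}$ be uniform on $[0,1]$, independent of each other and of everything else. For $0\le j\le j_*=\lfloor\log_2T\rfloor$, define
$$k_j=2^{-j}T,\qquad\Delta_j=\Delta(k_j),\qquad\xi^j_t=1\{\omega_t\le2^{-j}\},\qquad z^j_t=\sum_{l<t}2^j\xi_l^j\gamma^lr_l.$$
The optimal values of the $j$th thinned problem are given by $V^j_t(\bot,z)=-H$ and, for $s\in\mathbb S$,
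$$V^j_T(s,z)=u(z),\qquad V^j_t(s,z)=\max_{a\in\mathbb A}E\,V^j_{t+1}\big(s',\,z+2^j\xi^j_t\gamma^tr\big).$$
By induction, they lie in $[-H,H]$ and are 1-Lipschitz in $z$.

Level $0$ is the original problem truncated at time $T$. We write
$$V(h)=V^0_t(s_t,z(h)),\qquad\rho(\pi)=V(h_0)-E^\pi U(h_T)\ge0.$$

To end the chain, put $V^{j_*+1}\equiv0$, $z^{j_*+1}\equiv0$ and $\Delta_{j_*+1}=\Delta_{j_*}\ge H$. Note that $\Delta_j\ge\sqrt T$ and $\Delta_{j+1}\le\sqrt2\Delta_j$. Define functions of the next state by
$$G^j_t(s')=V^j_{t+1}(s',z^j_t)-V^{j+1}_{t+1}(s',z^{j+1}_t),\qquad\text{so that}\quad\sum_{j=0}^{j_*}G_t^j(s')=V^0_{t+1}(s',z^0_t).\tag{4}$$
Let $\operatorname{Var}_t$ denote variance over the next state drawn from $P(\cdot\mid s_t,a_t)$.

The following lemma is the central estimate. Along a near-optimal policy, the variances of $G^j_t$ summed over the whole horizon are of order $\Delta_j^2$, which is the trivial bound for a single step.

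**Lemma 4.3.** For every policy $\pi$ and $0\le j\le j_*$:

(i) $E\big(\|G^j_t\|_\infty\mid h_T\big)\le C\Delta_j$ for all $t<T$;

(ii) $E^\pi\sum_{t<T}\operatorname{Var}_tG^j_t\le C\Delta_j\big(\Delta_j+\rho(\pi)\big)$.

*Proof.* We first show that
$$|V^j_t(s,z)-V^0_t(s,z)|\le2\Delta_j\qquad\text{for all }t,s,z\text{ and }j\le j_*+1.\tag{5}$$
This is immediate for $j=j_*+1$. For $j\le j_*$, dynamic programming identifies both values as suprema over one class of policies, namely those that observe all past transitions and all past $\omega_l$. Fix such a policy, and condition on the tape and on its internal randomization. Then $r_l$ is a function of $\omega_0,\dots,\omega_{l-1}$, and it is zero or one of the $SAT$ rewards on the tape. By Lemma 4.1, the thinned and unthinned future returns differ by at most $\Delta_j$, except with probability $T^{-4}$. They always differ by at most $T^2$. Since $u$ is 1-Lipschitz, (5) follows.

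Now fix $\pi$, which does not observe the $\omega_l$. For $j\le j_*+1$, set
$$g^j_t(s')=V^0_{t+1}(s',z^0_t)-V^j_{t+1}(s',z_t^j),\qquad Y_t=V^0_t(s_t,z^0_t)-V^j_t(s_t,z^j_t).$$
These are always bounded by $2H$. Apply (5), together with Lemma 4.1 conditionally on $h_T$. Outside an event of conditional probability $T^{-4}$, both are bounded by $3\Delta_j$ for all $t$. Since $G^j_t=g^{j+1}_t-g^j_t$, this proves (i).

Let $\mathcal F_t$ be generated by $h_t$, $a_t$ and $\omega_0,\dots,\omega_{t-1}$. By the Bellman equations, each of the two terms of $Y_t$ is a supermartingale. The expected total decrease of the first is $\rho(\pi)$. That of the second is $\rho(\pi)+EY_T-Y_0\le\rho(\pi)+C\Delta_j$. The drifts of $Y$ therefore satisfy $E\sum_t|D_t|\le2\rho(\pi)+C\Delta_j$, and also $|D_t|\le4H$. Lemma 4.2 gives
$$E\sum_t\operatorname{Var}(Y_{t+1}\mid\mathcal F_t)\le C\Delta_j\big(\Delta_j+\rho(\pi)\big)+CH^2T\cdot T^{-4}.$$

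For $1\le j\le j_*$, the event $\{\xi^j_t=0\}$ has probability at least $1/2$ and is independent of $\mathcal F_t$ and the next transition. On this event $|Y_{t+1}-g^j_t(s_{t+1})|\le1$. For $j=j_*+1$ that inequality always holds. In both cases,
$$\operatorname{Var}_tg^j_t\le4\operatorname{Var}(Y_{t+1}\mid\mathcal F_t)+2.$$
Sum over $t$, and use $T\le\Delta_j^2$, $g^0_t=0$ and $G^j_t=g^{j+1}_t-g^j_t$ to obtain (ii). ∎

### 4.3 Estimation Error Along an Arbitrary Policy

With the data held fixed, write $\langle f\rangle_\pi=E^\pi\sum_{t<T}f(h_t,a_t)$. Define
$$e^\ell=M^\ell-P\hat V^\ell,\qquad\Gamma(\pi)=\epsilon+\rho(\pi)+\langle b\rangle_\pi,\qquad\Lambda_\ell(\pi)=\frac1H\big\langle\operatorname{Var}(\hat V^\ell-V)\big\rangle_\pi.$$
For the action *quit* and at the state $\bot$, we set $M^\ell=-H$ and $b=0$, so that $e^\ell=0$.

**Lemma 4.4.** If $C_0$ is large enough, then with probability at least $1-\delta$ the following holds for all $1\le\ell\le\ell_*$ and all policies $\pi$:
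$$\langle|e^\ell|\rangle_\pi\le\frac1{200}\big(\Gamma(\pi)+\Lambda_\ell(\pi)+\Lambda_{\ell-1}(\pi)\big).$$

*Proof.* Let $\eta\in(0,1/4]$ be an absolute constant, chosen at the end. The constants $C$ below depend on neither $\eta$ nor $C_0$.

An uncovered pair has $n(s,a)\le CTL^2$, so $|e^\ell|\le H\le Cb/C_0$ there. A covered pair has
$$m_i(s,a)\ge\frac{n(s,a)}{C(i+1)L^2}.\tag{6}$$
Projection onto $[-H,H]$ does not increase the error, so at a covered pair $|e^\ell|\le|X_1|+|X_2|+|X_3|$, where
$$X_1=(\hat P^{\ell,i(h,a)}-P)(\hat V^\ell-\hat V^{\ell-1}),\quad X_2=(\hat P^{\ell,0}-P)(\hat V^{\ell-1}-V),\quad X_3=(\hat P^{\ell,0}-P)V.$$

We bound these terms on all paths and in all rounds, outside an event $\mathcal E$ determined by the data, the tape and the $\omega_t$. We make its probability at most $\delta\epsilon/(800HT)$. The logarithm of the reciprocal of this number is at most $CL$.

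We will use the following consequence of $e^x\le1+x+x^2$ for $|x|\le1$. If $\zeta$ is an average of $m$ independent copies of a centered variable bounded by $4H$ with variance $v$, then
$$E\exp\big\{\theta(|\zeta|-\eta v/H)\big\}\le2\qquad\text{for }0<\theta\le\eta m/H.\tag{7}$$

*The term $X_1$.* Fix the tape, a path, a round, and a covered pair that the path visits $\nu\ge1$ times. Condition on all data except batches $(\ell,1),\dots,(\ell,\nu)$ of this pair. At the $i$th visit, $\hat V^\ell-\hat V^{\ell-1}$ is evaluated on histories that already contain the pair $i$ times. By the recursion in Algorithm 1, these values do not depend on batches $(\ell,1),\dots,(\ell,i)$ of the pair.

We can therefore integrate out the batches in the order $1,\dots,\nu$, using (7) each time with $\theta=\eta m_\nu/H$. This gives
$$E\exp\Big\{\theta\sum_{\text{visits}}\Big(|X_1|-\frac\eta H\operatorname{Var}(\hat V^\ell-\hat V^{\ell-1})\Big)\Big\}\le2^\nu.$$
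Apply Markov's inequality and a union bound over paths, pairs and rounds. The sum in the exponent is then at most $CTL/\theta$, which by (6) is at most $C\nu\,b(s,a)/(\eta C_0)$. Summing over pairs gives, on every path,
$$\sum_t|X_1|\le\sum_t\Big(\frac\eta H\operatorname{Var}(\hat V^\ell-\hat V^{\ell-1})+\frac{Cb}{\eta C_0}\Big),\tag{8}$$
where the sums run over steps at covered pairs.

*The term $X_2$.* Batch $(\ell,0)$ is independent of $\hat V^{\ell-1}$. Apply (7) with $\theta=\eta m_0/H$, and take a union bound over all steps of all paths and all rounds. This gives
$$|X_2|\le\frac\eta H\operatorname{Var}(\hat V^{\ell-1}-V)+\frac{Cb}{\eta C_0}.\tag{9}$$

*The term $X_3$.* The function $V(h_t,a_t,r,s')$ equals $V^0_{t+1}(s',z^0_t)$ plus a function bounded by 1. By Hoeffding's inequality and the same union bound, the latter contributes at most
$$C\sqrt{TL/m_0}\le\frac{\eta\epsilon}T+\frac{CT^2L}{\eta\epsilon m_0}\le\frac{\eta\epsilon}T+\frac{Cb}{\eta C_0}.\tag{10}$$

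We decompose the former by (4). Put $d_j=k_j\wedge S$. We claim that, on all paths,
$$|(\hat P^{\ell,0}-P)G^j_t|\le C\sqrt{\frac{d_jL^2\operatorname{Var}_tG^j_t}{m_0}}+\frac{Cd_jL^2\|G^j_t\|_\infty}{m_0}.\tag{11}$$

Suppose first that $k_j\le S$. By the Chernoff bound we may assume $\sum_t\xi^j_t\le Ck_jL$. Condition on the tape and the $\omega_t$. Since $\xi_t^{j+1}\le\xi_t^j$, the vectors $z_t^j$ and $z_t^{j+1}$ are determined by the state-action pairs visited at the times $l$ with $\xi^j_l=1$. Hence $G^j_t$ ranges over at most $\exp(Ck_jL^2)$ functions, none of which depends on the data. Bernstein's inequality and a union bound give (11).

Suppose instead that $k_j>S$. By Bernstein's inequality, every next-state probability $p$ and its empirical version satisfy $|\hat p-p|\le C\sqrt{pL/m_0}+CL/m_0$. Multiply by $|G^j_t(s')-PG^j_t|$, sum over $s'$, and apply the Cauchy–Schwarz inequality. This again gives (11).

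The first term on the right of (11) is at most
$$\frac{\eta\epsilon}{L\Delta_j^2}\operatorname{Var}_tG^j_t+\frac{CL^3d_j\Delta_j^2}{\eta\epsilon m_0}.\tag{12}$$
Moreover, two applications of (1) give
$$d_j\Delta_j^2\le CL^6T^2\tau(d_j)^2\le CL^6T^2\tau(S\wedge T)^2\le CL^9H^2\tau_*^2.\tag{13}$$
Fix any policy. Sum the right side of (11) over $t$ and take its expectation. Using (6), (12), (13), both parts of Lemma 4.3 and $\epsilon\le1\le\Delta_j$, the result is at most
$$\frac CL\Big(\eta\big(\epsilon+\rho(\pi)\big)+\frac{\langle b\rangle_\pi}{\eta C_0}\Big).\tag{14}$$
There are at most $CL$ levels $j$.

*Conclusion.* The event $\mathcal E$ does not involve a policy. By Markov's inequality, with probability at least $1-\delta$ the data satisfy $\Pr(\mathcal E\mid\text{data})\le\epsilon/(800HT)$. Fix such data and any policy. Its trajectory is one of the paths, and $|e^\ell|\le2H$ always, so $\mathcal E$ contributes at most $\epsilon/400$ to $\langle|e^\ell|\rangle_\pi$. Combining (8), (9), (10) and (14),
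$$\langle|e^\ell|\rangle_\pi\le C\eta\big(\epsilon+\rho(\pi)+\Lambda_\ell(\pi)+\Lambda_{\ell-1}(\pi)\big)+\frac{C\langle b\rangle_\pi}{\eta C_0}+\frac\epsilon{400}.$$
Choose $\eta$ small and then $C_0$ large. ∎

### 4.4 Proof of the Upper Bound

We now prove Theorem 3.2. Assume the event of Lemma 4.4 and put $\epsilon_\ell=2^{-\ell}HT$. We show by induction that
$$\Lambda_\ell(\pi)\le10\big(\Gamma(\pi)+\epsilon_\ell\big)\qquad\text{for every }\pi.\tag{15}$$
For $\ell=0$ this follows from $\Lambda_0\le4HT$.

Suppose (15) holds for $\ell-1$. Write $e=e^\ell$ and $\epsilon'=\epsilon_{\ell-1}$, and omit $\pi$ from the notation. Define
$$\operatorname{gap}(h,a)=\hat V^\ell(h)-M^\ell(h,a)+b(s,a)\ge0,\qquad\beta=\big(\hat V^\ell(h_0)-V(h_0)\big)_+.$$
The drift of $\hat V^\ell(h_t)$ is $b-e-\operatorname{gap}$. Telescoping gives, for every policy,
$$\hat V^\ell(h_0)-V(h_0)=-\rho-\langle b\rangle+\langle e\rangle+\langle\operatorname{gap}\rangle.\tag{16}$$
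In particular, $\langle\operatorname{gap}\rangle\le\beta+\rho+\langle b\rangle+\langle|e|\rangle$.

The process $V(h_t)$ is a supermartingale with expected total decrease $\rho$. Hence the expected total absolute drift of $(\hat V^\ell-V)(h_t)$ is at most $2\Gamma+2\langle|e|\rangle+\beta$. This process is bounded by $2H$ and vanishes at time $T$, so Lemma 4.2 gives
$$\Lambda_\ell\le8\Gamma+8\langle|e|\rangle+4\beta.\tag{17}$$
Substituting (17) and the induction hypothesis into Lemma 4.4, we find
$$\langle|e|\rangle\le\frac{19\Gamma+10\epsilon'+4\beta}{192}\le\frac{\Gamma+\epsilon'+\beta}{10}.\tag{18}$$

The greedy policy $\hat\pi_\ell$ of round $\ell$ has zero gaps. Applying (16) and (18) to it yields
$$\hat V^\ell(h_0)-V(h_0)\le-\frac9{10}\rho(\hat\pi_\ell)+\frac{\epsilon+\epsilon'+\beta}{10}.\tag{19}$$
Therefore $\beta\le(\epsilon+\epsilon')/9$. Since $\epsilon\le\Gamma$, (18) now gives $\langle|e|\rangle\le(\Gamma+\epsilon')/9$ for every policy. Then (17) gives $\Lambda_\ell\le8\Gamma+\frac43(\Gamma+\epsilon')$, which proves (15).

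In the last round $\epsilon'\le\epsilon$. By (19), followed by (16) for an arbitrary $\pi$,
$$\frac9{10}\rho(\hat\pi)\le V(h_0)-\hat V^{\ell_*}(h_0)+\frac{2\epsilon}9\le\Gamma(\pi)-\epsilon+\frac{\Gamma(\pi)+\epsilon}9+\frac{2\epsilon}9\le\frac{10}9\Gamma(\pi).$$
Thus $\rho(\hat\pi)\le2\Gamma(\pi)$.

Rewards from time $T$ onward change the utility by at most $H\gamma^T\le\epsilon/4$, and any continuation after quitting earns at least $-H$. Hence $J^*-J(\hat\pi)\le\rho(\hat\pi)+\epsilon/2$. For a policy $\pi$ of the original problem, $\rho(\pi)\le J^*-J(\pi)+\epsilon/2$ and $\langle b\rangle_\pi=\lambda T\kappa(\pi)$. Since $T\le2HL$, Theorem 3.2 follows. ∎

### 4.5 Proof of the Lower Bound

We use the following form of Elton's theorem. It is Theorem 4.3 of the preprint in [14], and the published version has a smaller exponent.

**Theorem 4.5 (Mendelson and Vershynin).** Let $x_1,\dots,x_m$ lie in the unit ball of a Banach space, and suppose $E\|\sum_ig_ix_i\|\ge\alpha m$ for independent standard Gaussian variables $g_i$. Then there are $q\in[c\alpha,1]$ and a subset $I$ of size $d$ such that $q\sqrt d\,\log^{2.1}(2/q)\ge c\alpha\sqrt m$ and
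$$\Big\|\sum_{i\in I}a_ix_i\Big\|\ge q\sum_{i\in I}|a_i|\qquad\text{for all real }a_i.\tag{20}$$

*Proof of Theorem 3.3.* Let $(s^\circ,a^\circ)$ be a pair with the smallest count $n$. In the instances below, only this pair has an unknown transition law. Unused states are absorbing and pay zero.

**The waiting state.** Fix $k\ge1$, $\theta\in(0,1]$ and an unknown $v\in\{-1,1\}^k$. The state $s^\circ$ pays zero. Under $a^\circ$ it moves to an absorbing state $(i,\pm)$ with probability
$$\frac{1\pm\theta v_i}{2kH}\qquad(1\le i\le k),$$
and otherwise it stays. Under every other action it stays.

Let $N$ be the number of steps from reaching $s^\circ$ to absorption. The law of $N$ does not depend on $v$, and the destination is independent of $N$ given $N<\infty$. The maximum of $E\gamma^N$ is attained by always playing $a^\circ$. It equals $\bar\gamma=\gamma/(1+\gamma)\ge1/3$.

Let $Q_v$ be the law of the data, and let $Q_0$ be its law when $\theta=0$. One draw has chi-square divergence $\theta^2/H$, so
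$$1+\chi^2(Q_v\,\|\,Q_0)\le\exp(n\theta^2/H).\tag{21}$$

**A bound valid in every space.** We first recover the scalar bound of [2]. Take $k=1$ and $s_0=s^\circ$. Let the state $(1,\pm)$ pay $\pm x$, where $\|x\|=1$, and let $u$ be a norming functional for $x$. With $\theta=3\epsilon/(\bar\gamma H)$,
$$J(\pi)=3\epsilon\,v\,p(\pi),\qquad p(\pi)=E^\pi\gamma^N/\bar\gamma\in[0,1].$$
An $\epsilon$-optimal policy has $p(\pi)\ge2/3$ when $v=1$, and $p(\pi)\le1/3$ when $v=-1$. So the total variation distance between $Q_1$ and $Q_{-1}$ is at least $1/3$. By (21), it is at most $(e^{n\theta^2/H}-1)^{1/2}$. Hence
$$n\ge cH^3/\epsilon^2.\tag{22}$$

**Choice of reward vectors.** There are $m\le S\wedge H$ vectors in the unit ball whose Rademacher average is at least $\tau_*\sqrt m/2$. Their Gaussian average is at least $\sqrt{2/\pi}$ times as large. Theorem 4.5 provides $d\le S\wedge H$ vectors satisfying (20), with
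$$q\ge c/\sqrt H,\qquad q^2d\ge c\tau_*^2/\log^5(2H).\tag{23}$$
Put $k=\lfloor d/4\rfloor$. If $k<10^4$, then $\tau_*^2\le C\log^5(2H)$, and (22) proves the theorem. Otherwise, label $2k$ of these vectors $x_1,\dots,x_k,y_1,\dots,y_k$.

**The decision process.** Place a chain of states $1,\dots,k$ before $s^\circ$, and start at state 1. In state $i$, action $a^\circ$ pays zero and advances along the chain, with state $k$ leading to $s^\circ$. Every other action pays $x_i$ and stays. The absorbing state $(i,\pm)$ pays $\pm y_i$. This uses $3k+1\le S$ states.

Every return has a unique representation $\sum_i\alpha_ix_i+\sum_i\beta_iy_i$, with $\|\beta\|_1\le H$. The vector $\alpha$ is settled before the process reaches $s^\circ$.

By Hoeffding's inequality and greedy selection, there is a code $\mathcal C\subset\{-1,1\}^k$ with $|\mathcal C|\ge e^{k/2048}$ and $v\cdot v'\le k/32$ for distinct codewords. To *write* $v\in\mathcal C$, a policy stays $\lfloor H/k\rfloor$ times in state $i$ if $v_i=1$, and advances at once otherwise. Let $\alpha(v)$ be the resulting vector.

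Writing takes at most $2H$ steps, and $\gamma^{2H}\ge1/16$. So $\alpha(v)_i\ge H/(32k)$ if $v_i=1$, and $\alpha(v)_i=0$ otherwise. Distinct codewords differ in at least $k/4$ places, which gives
$$\|\alpha(v)-\alpha(v')\|_1\ge H/128.$$

**The utility.** Define
$$\Psi(\alpha)=\sum_{v\in\mathcal C}\Big(1-\frac{256}H\|\alpha-\alpha(v)\|_1\Big)_+v.$$
The summands vanish outside disjoint open balls of radius $H/256$. Therefore $\|\Psi\|_\infty\le1$, and $\Psi$ is $(256/H)$-Lipschitz from $\ell_1^k$ to $\ell_\infty^k$. For $\|\beta\|_1\le H$, set
$$u\Big(\sum_i\alpha_ix_i+\sum_i\beta_iy_i\Big)=\frac q{256}\,\Psi(\alpha)\cdot\beta.$$
Two values of $u$ differ by at most $q(\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1)$. By (20), $u$ is 1-Lipschitz, and McShane's formula extends it to a 1-Lipschitz function on $\mathbb B$. It does not depend on the unknown parameter.

**Reduction to decoding.** Let the unknown $v$ belong to $\mathcal C$, and choose $\theta$ so that $q\theta H\bar\gamma/256=64\epsilon$. By (23), $\theta\le C\epsilon/\sqrt H\le1$ when $\epsilon\le c$.

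Suppose a policy reaches $s^\circ$ at time $t$ with coefficient vector $\alpha$. Conditionally on its history so far, $E\beta=\gamma^tH\,E[\gamma^N]\,\theta v/k$. Its conditional expected utility is therefore
$$64\epsilon\,\gamma^t\,\frac{E\gamma^N}{\bar\gamma}\cdot\frac{\Psi(\alpha)\cdot v}k.$$
Writing $v$ and then always playing $a^\circ$ shows that $J^*\ge4\epsilon$.

Let $\hat v$ be the codeword whose ball contains $\alpha$. Leave $\hat v$ undefined if there is none or if $s^\circ$ is never reached. Unless $\hat v=v$, the conditional expected utility is at most $2\epsilon$. In every case it is at most $J^*$, because the chain is deterministic. Hence
$$J^*-J(\pi)\ge2\epsilon\big(1-\Pr{}^\pi(\hat v=v)\big).$$

The chain is known, so $\hat v$ can be simulated from the learner's output. An $\epsilon$-optimal policy produces $\hat v=v$ with probability at least $1/2$. We thus obtain a randomized estimator that is correct with probability at least $1/3$ for every $v\in\mathcal C$. By (21) and two applications of the Cauchy–Schwarz inequality,
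$$\frac13\le\frac1{|\mathcal C|}\sum_vQ_v(\hat v=v)\le\frac1{|\mathcal C|}\sum_v\sqrt{e^{n\theta^2/H}Q_0(\hat v=v)}\le\sqrt{\frac{e^{n\theta^2/H}}{|\mathcal C|}}.$$
Consequently $n\theta^2/H\ge k/2048-\log9\ge k/4096$. This gives $n\ge ckq^2H^3/\epsilon^2$, and (23) completes the proof. ∎

## 5 Examples

We write $\asymp$ for equality up to the logarithmic factors in Theorem 3.1.

**Example 1 (Euclidean and Hilbert spaces).** Here $E\|\sum\sigma_ix_i\|^2=\sum\|x_i\|^2$, so $\tau\equiv1$ and
$$n^*(\epsilon)\asymp H^3/\epsilon^2$$
in every dimension, finite or infinite. No decay of Karhunen–Loève eigenvalues is needed. The same rate holds in $L^p$ for each fixed $2<p<\infty$, since Khintchine's inequality gives $\tau\le\sqrt p$.

**Example 2 ($\ell_p^d$ with $1\le p\le2$).** We have $w(m)\le m^{1/p}$. Comparison with the Euclidean norm gives $w(m)\le d^{1/p-1/2}\sqrt m$. The coordinate vectors attain the first bound when $m\le d$. Thus, for $d\le\infty$,
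$$n^*(\epsilon)\asymp\frac{H^3\min\{d,S,H\}^{2/p-1}}{\epsilon^2}.$$
The space $L^p[0,1]$ behaves as $d=\infty$. The cost of dimension stops growing once $d$ reaches the horizon.

**Example 3 (Supremum norms).** For images with $d$ pixels and the maximum norm, $\tau^2\le2\log(2d)$, so the scalar rate holds up to a factor $\log(2d)$. The space $C[0,1]$ contains $\ell_1$ isometrically, so there $n^*(\epsilon)\asymp H^3(S\wedge H)/\epsilon^2$. This is the largest rate possible in any space.

**Example 4 (General infinite-dimensional spaces).** Let $p\in[1,2]$ be the supremum of the Rademacher types of $\mathbb B$. The Maurey–Pisier theorem [20] states that $\mathbb B$ contains almost isometric copies of $\ell_p^k$ for every $k$. Together with the definition of type, this gives $\tau(k)=k^{1/p-1/2+o(1)}$. If $S\ge H$, and $S$, $A$ and $1/\epsilon$ are at most polynomial in $H$, then
$$n^*(\epsilon)=H^{2+2/p+o(1)}/\epsilon^2\qquad\text{as }H\to\infty.$$

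**Example 5 (Single-trial objectives).** In the problem of [11], the utility depends on the visit frequencies of one trajectory. Consider 1-Lipschitz functions of the discounted visit counts in $\ell_1^{SA}$. Example 2 gives the upper bound $H^3(S\wedge H)/\epsilon^2$, up to logarithms. This is sharp. In the instances of Theorem 3.3 for $\mathbb B=\ell_1$, the return is the image of the count vector under a known linear map of norm at most one, so their utilities belong to this class.

## 6 Discussion

A Lipschitz utility of a Banach-valued return can be maximized from a number of observations that is bounded independently of the dimension. Up to logarithms, the price relative to scalar reinforcement learning is the squared type 2 constant on $S\wedge H$ vectors. The choice of norm on an outcome, which determines the utilities that count as Lipschitz, therefore also determines the amount of data required.

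The results have several limits. They are statistical: evaluating Algorithm 1 directly takes time exponential in the horizon. The logarithmic factors are large and have not been optimized. The bounds match for $\epsilon$ below an absolute constant, whereas the utility ranges over $[-H,H]$, and the lower bound concerns fixed designs rather than adaptive data collection. Finally, Remark 3.2 rules out an extension to all Wasserstein-Lipschitz functionals. The sharp rates for intermediate classes, such as functionals that are Lipschitz in the max-sliced distance used in [1], are not determined here.
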